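# Towards Sampler-free Monitoring: Minimax Regret of Learning Keywords from Tracked Tweets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A topic monitor tracks $M$ of $N$ keywords and receives the tweets that contain one of them. The ATM framework of Li, Wang and Chang selects these keywords from a separately collected uniform sample. We ask how much is lost if the monitor learns only from the tweets it tracks. We consider an arbitrary stream of $n\ge N\ge 2M$ tweets, fixed in advance, and allow the keywords to change between tweets. With no limit on tweet length or computation, the minimax expected regret against the best fixed $M$ keywords is
$$\Theta\Big(\sqrt{nM\log(N/M)}+N\log(en/N)\Big).$$
The first term is unavoidable even when the whole stream is visible, so removing the sampler costs only the second. The second is unavoidable even for one-keyword tweets. An efficient monitor attains the same upper bound against $1-1/e$ times the optimum. Sampling matters more when the topic drifts. If the benchmark may replace keywords $W$ times, with $M\le W\le n$, we determine the minimax regret for every sampling rate, up to a factor $O(\log n)$.

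## 1. INTRODUCTION

Applications that analyze a topic on Twitter usually obtain their data through a keyword filter. Li, Wang and Chang [13] automate the choice of keywords with the Automatic Topic-focused Monitor (ATM). They set two goals for it.

- *Optimal*: the keywords should cover nearly as many target tweets as the best feasible choice.
- *Continuous*: the keywords should follow the topic as it changes.

ATM has three components. A *sampler* draws uniform tweets, a *selector* maximizes coverage on them, and a *tracker* collects the tweets matching the selected keywords. Uniform tweets are scarce, and much of [13] is devoted to obtaining more. Tracked tweets are plentiful, but they are biased towards the current keywords, and the selector does not use them.

This design raises a question: *which of the two goals needs the sampler?*

Our starting point is that a tracked tweet arrives with its full text. A tweet caught by "police" also shows whether "theft", or any other keyword set, would have caught it. A missed tweet is never seen. We measure what this feedback is worth by *regret*, the expected number of target tweets lost relative to the best keywords in hindsight. Throughout, the stream has $n\ge N\ge 2M$ tweets and is fixed in advance, and the keywords may change between tweets.

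**Sampler-free Monitoring** Our main result (Sec. 4) is that, for tweets of unrestricted length, the minimax regret without a sampler is
$$\Theta\Big(\sqrt{nM\log(N/M)}+N\log(en/N)\Big).$$
A monitor that sees every tweet also pays the first term. On long streams, therefore, no sampler improves the worst-case regret by more than a constant factor. For tweets of bounded length, the formula is tight up to $O(\sqrt{\log(N/M)})$ in the first term. The upper bound extends to ATM's budget constraint when keyword costs are known, with additive term $O(N\log n)$. It comes from the minimax theorem and has no running-time guarantee.

**Efficient Monitoring** We next give an explicit monitor (Sec. 5) that solves one small convex program per caught tweet. It achieves the same upper bound against $1-1/e$ times the optimum. It can also keep a budget with known costs in expectation, at the price of larger logarithms.

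**Continuous Monitoring** Finally (Sec. 6), let the benchmark make $W$ keyword replacements, where $M\le W\le n$, and let a sampler reveal each tweet with probability $p$. Up to a factor $O(\log n)$, the minimax regret is
$$\sqrt{nW}+\min\Big\{W/p,\ \sqrt{nNW/M},\ n\Big\}.$$
A monitor that learns only from the sample, as ATM's selector does, has regret $\Omega(\min\{n,\sqrt{nW/p}\})$. Thus sampling helps under drift, but a rate of $\sqrt{W/n}$ suffices if the tracked tweets are also used.

All results are worst-case theorems. We report no experiments.

## 2. RELATED WORK

Three lines of work are close to ours: monitoring filtered streams, online coverage, and bandits with sparse rewards.

Adaptive monitoring has been treated as an exploration problem by Ruiz *et al.* [15], Gisselbrecht *et al.* [9], and Kumar and Carley [11]. The idea of learning from tracked data is therefore not new. We know of no earlier determination of its minimax cost relative to sampling.

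Online coverage is a case of online submodular maximization, studied by Streeter and Golovin [17]. The strongest efficient guarantee we know that applies to our setting is due to Pasteris *et al.* [14]. Using only the observed reward, and for a wider class of functions, they obtain regret $O(\sqrt{nMN\log N})$ against $1-1/e$ times the optimum. We borrow their concave relaxation. By reading the caught tweets, we remove the factor $\sqrt N$ from the leading term. Recent work on winner and probing feedback [7, 10] reveals information about the selected arms only.

For $N$-armed bandits with at most $s$ nonzero rewards per round, Bubeck *et al.* [3] prove regret $O(\sqrt{sn\log N}+N\log n)$ by adding a logarithmic barrier to the entropy. We use their regularizer in Sec. 5. Our upper bounds have no sparsity factor. Our lower bound with $M=1$ shows that their additive term is necessary when $n\ge N^{1+\Omega(1)}$, even for $s=1$. Erez *et al.* [8] extend the method to policy classes, with an additive term of order the number of policies. The analogous number here is $\binom NM$, which we reduce to $N$. Zheng *et al.* [18] show that sparsity does not help bandits against a switching benchmark. This is the phenomenon behind the case $M=1$, $p=0$ of Theorem 6.1.

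Our main proof uses the information analysis of Thompson sampling by Russo and Van Roy [16], its minimax transfer [4], and general potentials [12]. Separating rare from common arms in such an analysis appears in Bubeck and Sellke [5]. The new ingredient is the pooling argument of Sec. 4.2, which controls correlations among rare keywords.

## 3. OVERVIEW

**Stream** Let $K$ be a set of $N$ keywords. A stream is a sequence $t_1,\dots,t_n$ of subsets of $K$, fixed in advance. If slot $i$ holds a target tweet, then $t_i$ is its keyword set. Otherwise $t_i=\emptyset$. A set $A$ *covers* $t$ if $A\cap t\ne\emptyset$. We assume $n\ge N\ge 2M\ge 2$. Logarithms are natural and implied constants are absolute.

**APIs** Before slot $i$, a randomized monitor chooses a set $A_i$ of at most $M$ keywords. It knows the parameters and its past observations, which come from two sources.

- **Filter** returns $t_i$ if $A_i$ covers it. We then say that $t_i$ is *caught*.
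- **Sample** independently reveals $t_i$ with probability $p$.

The case $p=0$ is *sampler-free*, and $p=1$ is the *firehose*. As in the coverage objective of [13], only caught tweets earn credit.

**Constraints** The cardinality constraint is $|A_i|\le M$. The optional budget constraint is $\sum_{k\in A_i}c_k\le B$, where $B>0$. In ATM, $c_k$ is the volume of keyword $k$. We take the costs as fixed and known, with $0\le c_k\le B$. No budget is imposed unless we say so.

**Problem Abstraction** The *regret* on a stream is the number of tweets covered by the best benchmark minus the expected number caught. The *minimax regret* is the least worst-case regret of any monitor. We study two benchmarks.

**Sampler-free Monitoring Problem** *For $p=0$, find the minimax regret against the best fixed feasible keyword set.*

**Continuous Monitoring Problem** *Given $p$ and $W$, find the minimax regret against the best schedule of $M$-sets $S_1,\dots,S_n$ with $\sum_i|S_{i+1}\setminus S_i|\le W$.*

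In practice, keywords change only between iterations. Suppose there are $n$ iterations of $b$ slots each. The monitor can learn from one uniformly chosen slot per iteration, which gives an unbiased estimate of every coverage. All our upper bounds then hold multiplied by $b$.

## 4. SAMPLER-FREE MONITORING PROBLEM

### 4.1 Motivation

Tweets that are caught with probability at least $\eta$ can be handled by standard arguments. The difficulty lies with rarer tweets. Tracking every keyword with probability $\eta$ would eliminate them, but may waste about $\eta nN/M$ catches. That puts $N$ in the leading term.

A logarithmic barrier on each keyword's probability avoids this waste when rewards are linear [3]. Coverage, however, depends on correlations. Take a tweet with $s$ keywords, each tracked with probability $q$. It is caught with probability $q$ if the keywords are always tracked together, and $sq$ if no two ever are. A barrier on individual keywords cannot distinguish these cases.

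We resolve this by grouping rare, correlated keywords into clusters. A cluster is rarely covered, so it has little entropy. Each rare tweet has few keywords outside the clusters, and a barrier handles those.

### 4.2 Monitoring Algorithm

Let $\mathcal F$ be a family of feasible sets, each of size at most $M$. Let $\mu$ be a distribution on $\mathcal F$ that includes each keyword with probability at least $\kappa/N$, where $1\le\kappa\le M$. Without a budget, uniform $M$-sets give $\kappa=M$. With a budget, uniform singletons give $\kappa=1$. Put
$$L=\log|\mathcal F|,\qquad \delta=\frac{\kappa}{n},\qquad \rho=\frac{M}{N\delta},\qquad \eta=\max\Big\{\sqrt{L/n},\,\frac Nn\Big\}.$$
Then $\delta\le\eta\le1$ and $1/\eta\le n/N\le\rho$.

We first assume that the stream is drawn from a known, arbitrary prior. Let $A^*\in\mathcal F$ be its best set, with ties broken in a fixed order. Alg. 1 is Thompson sampling with $N/2$ exploration steps in expectation.

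**Algorithm 1** PosteriorMonitor

```
for i = 1 to n do
    Q_i = posterior distribution of A* given the history;
    with probability N/(2n), draw A_i from μ;
    otherwise, draw A_i from Q_i;
    track A_i and record the result;
end for
```

**Preliminary** For a distribution $Q$ on $\mathcal F$, let $Q(t)$ be the probability that $A\sim Q$ covers $t$, and write $Q(k)=Q(\{k\})$.

Fix the history before slot $i$ and write $Q=Q_i$. Let $P(t)$ be the conditional probability that $t_i=t$. Let $Q^t$ be the posterior of $A^*$ given also that $t_i=t$. The set $A_i$ is conditionally independent of the stream, which has three consequences.

First, the conditional regret of the slot is at most
$$\frac N{2n}+\sum_{t\neq\emptyset}P(t)\big[Q^t(t)-Q(t)\big].\tag{1}$$
Second, a nonempty tweet $t$ is caught with probability at least
$$\omega(t):=\tfrac12\big(Q(t)+\delta\big).$$
Third, if $t$ is caught, then $Q_{i+1}=Q^t$.

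For a concave potential $\Phi$, let
$$D_\Phi(Q',Q)=\Phi(Q)+\langle\nabla\Phi(Q),Q'-Q\rangle-\Phi(Q')\ge0,$$
with the gradient taken on the support of $Q$. Posteriors form a martingale, so the linear term has mean zero at $Q'=Q_{i+1}$. Keeping only the outcomes in which a tweet is caught gives
$$\sum_{t\ne\emptyset}P(t)\,\omega(t)\,D_\Phi(Q^t,Q)\le \mathbb E\big[\Phi(Q_i)-\Phi(Q_{i+1})\mid\text{history}\big].\tag{2}$$
Here $\Phi$ may depend on the history. We use two kinds of potential.

- $H_Z(Q)$ is the entropy of $A\cap Z$ for $A\sim Q$. Its divergence $\mathrm{KL}_Z(Q',Q)$ is the relative entropy between the two laws of $A\cap Z$.
- $\Psi(Q)=\sum_k\log(Q(k)+\delta)$. Its divergence is $\sum_k\beta\big(\frac{Q'(k)+\delta}{Q(k)+\delta}\big)$, where $\beta(r)=r-1-\log r$.

We also need two scalar inequalities. Write $\mathrm{kl}=\mathrm{kl}(b\|a)$ for binary relative entropy. For $a,b\in[0,1]$ and $\theta,u,v>0$,
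$$b-a\le\theta/2+(2+a/\theta)\,\mathrm{kl},\tag{3}$$
$$v\le 2u+2u\,\beta(v/u).\tag{4}$$
For (3), assume $b>a$. Then $\mathrm{kl}=\int_a^b\frac{b-x}{x(1-x)}dx\ge\frac{(b-a)^2}{2b}$. Solving for $b-a$ gives $b-a\le2\,\mathrm{kl}+\sqrt{2a\,\mathrm{kl}}$, and the AM–GM inequality gives (3). Inequality (4) is $r\ge2\log r$ at $r=v/u$.

**Keyword Pools** The following objects are used only in the analysis. Let $q_j=\eta2^{-j}$ for $j=0,\dots,J$, where $J$ is the last index with $q_J\ge\delta$. Each level $j$ has a *pool* $Z_j\subseteq K$, initially empty.

Before each slot, we update every pool. As long as some set $C\subseteq K\setminus Z_j$ satisfies
$$|C|=2^j\quad\text{and}\quad Q(C)\le q_j,$$
we add the first such set, in a fixed order, to $Z_j$. We call it a *cluster*. Keywords never leave a pool. Since $Q(\cdot)$ is monotone under inclusion, after the update
$$Q(t)\le q_j\quad\Longrightarrow\quad|t\setminus Z_j|<2^j.\tag{5}$$

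The first lemma charges each tweet's regret to the potentials.

LEMMA 4.1. *For every nonempty $t$ with $P(t)>0$,*
$$Q^t(t)-Q(t)\le\frac92\eta+\omega(t)\Big[\frac6\eta\,\mathrm{KL}_K+4D_\Psi+\sum_{j=0}^J\frac{12}{q_j}\,\mathrm{KL}_{Z_j}\Big],$$
*where every divergence is evaluated at $(Q^t,Q)$.*

PROOF. Suppose $Q(t)>\eta$. By (3) with $\theta=\eta$ and data processing, the left side is at most $\eta/2+3Q(t)\mathrm{KL}_K/\eta$. Since $Q(t)\le2\omega(t)$, the claim follows.

Otherwise, let $j\le J$ be the largest index with $Q(t)\le q_j$. If $j<J$, then $Q(t)>q_j/2$. If $j=J$, then $\delta>q_j/2$. In both cases $\omega(t)\ge q_j/4$. With $t'=t\cap Z_j$, the union bound gives
$$Q^t(t)-Q(t)\le\big[Q^t(t')-Q(t')\big]+\sum_{k\in t\setminus Z_j}Q^t(k).$$

Whether $A$ covers $t'$ is determined by $A\cap Z_j$. By (3) with $\theta=q_j\ge Q(t')$, the bracket is at most
$$\frac{q_j}2+3\,\mathrm{KL}_{Z_j}\le\frac\eta2+\frac{12\,\omega(t)}{q_j}\mathrm{KL}_{Z_j}.$$

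For $k\in t\setminus Z_j$, apply (4) with $u=Q(k)+\delta$ and $v=Q^t(k)+\delta$. We have both $u\le2q_j$ and $u\le2\omega(t)$, so
$$Q^t(k)\le4q_j+4\omega(t)\beta(v/u).$$
By (5) there are fewer than $2^j$ such keywords. Their sum is at most $4\eta+4\omega(t)D_\Psi$. □

The weights $1/q_j$ are large, so we must show that little information is ever gained about a pool. Let $Z_j^i$ be the pool in slot $i$, and define
$$I_j=\sum_{i=1}^n\mathbb E\big[H_{Z_j^i}(Q_i)-H_{Z_j^i}(Q_{i+1})\big].$$

LEMMA 4.2. $\sum_{j=0}^J I_j/q_j=O(N\log(e\rho))$.

PROOF. Fix $j$, and write $q=q_j$, $Z^i=Z_j^i$ and $Z^0=\emptyset$. Regrouping the sum and dropping the final entropy gives
$$I_j\le\sum_{i=1}^n\mathbb E\big[H_{Z^i}(Q_i)-H_{Z^{i-1}}(Q_i)\big].$$
By subadditivity, this is at most the expected total entropy of the clusters, each measured when it enters the pool.

Let $\varphi(x)=x\log(e/x)$, with $\varphi(0)=0$. On $[0,1]$ it is increasing, concave, and at least the binary entropy $h$. Consider a cluster $C$ that enters with $a=Q(C)\le q$. If $a=0$, its entropy is zero. Otherwise, we describe $A\cap C$ by saying whether it is empty and, if not, whether each keyword is present. Hence
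$$H_C(Q)\le h(a)+a\sum_{k\in C}h\Big(\frac{Q(k)}a\Big)\le\varphi(q)+q\sum_{k\in C}\varphi\Big(\frac{Q(k)}q\Big).$$

Let $X_k\le q$ be the value of $Q(k)$ when $k$ enters the pool, and let $X_k=0$ if it never enters. Entry is determined by the history, so
$$\mathbb EX_k=\Pr(k\text{ enters and }k\in A^*).$$
Therefore $\sum_k\mathbb EX_k\le M$. There are at most $N2^{-j}$ clusters, so Jensen's inequality gives
$$\frac{I_j}{q_j}\le N2^{-j}\log\frac{e2^j}{\eta}+N\varphi\Big(\min\Big\{1,\frac M{Nq_j}\Big\}\Big).$$

Over all $j$, the first terms sum to at most $2N\log(2e/\eta)\le2N\log(2e\rho)$. The ratios $M/(Nq_j)$ double with $j$ and never exceed $\rho$. At most $1+\log_2\rho$ of them are at least 1, and each of these contributes $N$. The others contribute at most $N\sum_{m\ge0}\varphi(2^{-m})<4N$. □

**Regret** We now combine the lemmas and remove the prior.

THEOREM 4.3. *There is a sampler-free monitor that tracks only sets in $\mathcal F$ and, on every stream, has regret at most*
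$$11\sqrt{n\log|\mathcal F|}+O\Big(N\log\frac{eMn}{\kappa N}\Big)$$
*against the best set in $\mathcal F$.*

PROOF. Insert Lemma 4.1 into (1), apply (2) to each potential, and sum over the slots. The entropy $H_K$ lies in $[0,L]$. The potential $\Psi$ lies between $N\log\delta$ and $N\log(M/N+\delta)$. Thus, under every prior, Alg. 1 has expected regret at most
$$\frac N2+\frac92\eta n+\frac{6L}\eta+4N\log(1+\rho)+12\sum_j\frac{I_j}{q_j}.$$
We have $\eta n\le\sqrt{nL}+N$ and $L/\eta\le\sqrt{nL}$. With Lemma 4.2, this gives the stated bound under every prior.

There are finitely many streams and finitely many deterministic monitors. By von Neumann's minimax theorem, a single randomized monitor achieves the bound on every stream. □

In particular, both of ATM's constraints can be kept in every slot with regret $O(\sqrt{nM\log(N/M)}+N\log n)$.

### 4.3 Lower Bounds

We construct one random stream for each term. Against a random stream, it suffices to consider deterministic monitors.

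**Leading Term** The first construction adapts the standard phase argument for experts [2].

LEMMA 4.4. *Let $d\ge1$, $M2^d\le N$ and $m\ge M$. There is a random stream of $dm$ tweets, each with $2^{d-1}$ keywords, on which every monitor has expected regret at least $d\sqrt{mM}/4$, even with the firehose.*

PROOF. Form $M$ disjoint groups of $2^d$ keywords, and label each group by $\{0,1\}^d$. Use $d$ phases of $m$ slots. In phase $a$, each slot independently picks a uniform group and a uniform bit. Its tweet consists of the keywords in that group whose $a$-th bit is the chosen one. Each keyword appears with probability at most $1/(2M)$, so a monitor catches at most $dm/2$ tweets in expectation.

For a group and a phase, let $X$ be the number of ones chosen minus the number of zeros. Then $\mathbb EX^2=m/M\ge1$ and $\mathbb EX^4\le m/M+3(m/M)^2\le4(m/M)^2$. Hölder's inequality gives
$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac12\sqrt{m/M}.$$
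In hindsight, choose from each group the keyword spelled by the majority bits. These keywords cover $dm/2+\frac12\sum|X|$ tweets, where the sum has $dM$ terms. □

**Additive Term** The second construction hides bursts that are too unlikely to repay a search. Let $G=\lfloor N/M\rfloor-1$, so that $G\ge1$ and $N/3\le GM\le N$. Form $M$ disjoint groups, each with one *steady* keyword and $G$ *silent* keywords. Among $m$ slots, fix disjoint intervals, called *windows*, of lengths $\ell_j$. Fix probabilities $\pi_j$ with
$$\sum_j\pi_j\le\frac1{16},\qquad\pi_j\ell_j\le\frac{GM}2.\tag{6}$$

Each group independently chooses window $j$ with probability $\pi_j$, and no window otherwise. If it chooses one, a uniform silent keyword of the group *wakes* in that window.

Given these choices, the slots are independent. Slot $i$ holds $\{k\}$ with probability $r_i(k)/(4M)$, and is empty with the remaining probability. A steady keyword has $r_i(k)=1$. A waking keyword has $r_i(k)=0$ before its window, $3$ during it, and $1$ afterwards. All other keywords have $r_i(k)=0$.

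LEMMA 4.5. *On this stream, every monitor with sampling rate $p$ catches at most*
$$\frac m4+\frac{3p}{8M}\sum_j\pi_j\ell_j^2$$
*tweets in expectation.*

PROOF. Since $|A_i|\le M$, the expected catch is at most $m/4+\mathbb ET/(4M)$, where
$$T=\sum_i\sum_{k\in A_i}(r_i(k)-1).$$
Only silent keywords can contribute positively. Call a silent keyword $k$ *unseen* until a tweet $\{k\}$ has been observed through either API.

Fix a history in which $k$ is unseen, and fix the choices of the other groups. Compare the hypothesis that $k$ wakes in window $j$ with the hypothesis that nothing in its group wakes. The first only moves probability from $\emptyset$ to $\{k\}$. Thus every observation in the history, including a miss, is at most as likely under the first hypothesis. The second has prior probability at least $15/16$. Averaging over the other groups and applying Bayes' rule gives
$$\Pr(k\text{ wakes in window }j\mid\text{history})\le\frac{16\pi_j}{15G}.\tag{7}$$
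By (6), tracking an unseen keyword for one slot therefore contributes at most $3/15-1=-4/5$ to $T$ in conditional expectation.

Once seen, a keyword contributes positively only if it was first seen during its own window $j$. It then contributes at most $2\ell_j$ in total. We charge this amount to its first sighting.

A first sighting through the filter requires tracking the unseen keyword in that slot. By (6) and (7), the expected charge to such a tracking step in window $j$ is at most
$$2\ell_j\cdot\frac{16\pi_j}{15G}\cdot\frac3{4M}\le\frac45.$$
The contribution $-4/5$ of that step cancels this charge.

It remains to count sightings through the sampler. In window $j$, the expected number of sampled tweets from keywords waking there is $3p\pi_j\ell_j/4$. Hence $\mathbb ET\le\frac32p\sum_j\pi_j\ell_j^2$. □

We can now answer our main question.

THEOREM 4.6. *For $n\ge N\ge2M$ and tweets of unrestricted length, the sampler-free minimax regret against the best fixed $M$ keywords is*
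$$\Theta\Big(\sqrt{nM\log(N/M)}+N\log(en/N)\Big).$$
*The first term is a lower bound at every sampling rate. If tweets have at most one keyword, the sampler-free minimax regret is still $\Omega(\sqrt{nM}+N\log(en/N))$.*

PROOF. For the upper bound, apply Theorem 4.3 to all $M$-sets, with $\kappa=M$ and $L\le M\log(eN/M)$.

For the first lower term, apply Lemma 4.4 with $d=\lfloor\log_2(N/M)\rfloor$ and $m=\lfloor n/d\rfloor\ge M$, leaving any remaining slots empty. Taking $d=1$ instead gives $\Omega(\sqrt{nM})$ with one-keyword tweets.

For the second, apply Lemma 4.5 with $m=n$ and $p=0$. Let $\tau_{-1}=0$ and $\tau_j=4^jGM$. For every $j\ge0$ with $\tau_j\le n$, use the window $(\tau_{j-1},\tau_j]$ and the probability $\pi_j=4^{-j}/32$. Condition (6) holds, so a monitor catches at most $n/4$ tweets in expectation.

The benchmark takes each group's waking keyword if there is one, and its steady keyword otherwise. The steady keywords together cover $n/4$ tweets in expectation. A keyword waking in window $j$ exceeds a steady one by
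$$\frac{2\ell_j-\tau_{j-1}}{4M}\ge\frac{5\tau_j}{16M}.$$
Each window therefore adds at least $M\pi_j\cdot5\tau_j/(16M)=5GM/512$ to the expected regret. There are $1+\lfloor\log_4(n/(GM))\rfloor=\Omega(\log(en/N))$ windows.

The larger of the two lower bounds is at least half their sum. □

## 5. EFFICIENT MONITORING PROBLEM

Exact keyword selection is NP-hard even when the stream is known [13]. We therefore compare an efficient monitor with $1-1/e$ times the optimum.

**Relaxation** Following [14], we make $M$ independent draws. Each yields keyword $k$ with probability $y_k$, and nothing with the remaining probability. The weights range over
$$Y=\Big\{y\in\mathbb R_{>0}^K:\ \sum_ky_k\le1,\quad M\sum_kc_ky_k\le B\Big\}.$$
Without a budget, we omit the last constraint.

A tweet $t$ is caught with probability $g(y(t))$, where
$$y(t)=\sum_{k\in t}y_k,\qquad g(u)=1-(1-u)^M.$$
On $[0,1]$, the function $g$ is increasing and concave, and $g(0)=0$. Hence $ug'(u)\le g(u)$. Also $g'(u)\le M$.

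**Algorithm** Set $\Lambda=\log(2N/M)$ and $\sigma=1$ without a budget. Set $\Lambda=\log(2N)$ and $\sigma=1/M$ with one. In this section $\eta=\sqrt{\Lambda/(nM)}$. We use the regularizer of [3],
$$\psi(y)=\frac1\eta\sum_ky_k\log y_k-2\sum_k\log y_k,$$
and its divergence $D(z,y)=\psi(z)-\psi(y)-\langle\nabla\psi(y),z-y\rangle$.

**Algorithm 2** EfficientMonitor

```
y = the minimizer of ψ on Y;
for i = 1 to n do
    track the keywords obtained in M independent draws from y;
    if a tweet t is caught then
        v_k = g'(y(t)) / g(y(t)) for k in t, and 0 otherwise;
        y = the maximizer of <v, z> − D(z, y) over z in Y;
    end if
end for
```

The update credits every keyword of a caught tweet, including those that were not tracked. This makes the variance term below independent of $N$ and of the tweet length.

THEOREM 5.1. *Let $\mathrm{OPT}$ be the coverage of the best fixed feasible set. On every stream, Alg. 2 catches in expectation at least*
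$$(1-1/e)\,\mathrm{OPT}-3\sqrt{nM\Lambda}-2N\log\frac{en}{\sigma N}$$
*tweets. It always tracks at most $M$ keywords. Under a budget, its expected cost in each slot is at most $B$.*

PROOF. The constraints follow from the definition of $Y$. Let $y$ and $y^+$ be the weights before and after a slot, and put $v=0$ on a miss. Conditionally on the past, $\mathbb Ev$ is the gradient of the concave function $y\mapsto g(y(t_i))$. For every $z\in Y$, the optimality condition for $y^+$ gives
$$\langle v,z-y\rangle\le D(z,y)-D(z,y^+)+\big[\langle v,y^+-y\rangle-D(y^+,y)\big].\tag{8}$$

Write $y_k^+=ry_k$. Coordinate $k$ contributes
$$y_kv_k(r-1)-\frac{y_k}\eta(r\log r-r+1)-2\beta(r)$$
to the bracket. Here $0\le y_kv_k\le1$, because $ug'(u)\le g(u)$. We distinguish three cases.

- If $r\le1$, the contribution is nonpositive.
- If $r\ge4$, then $2\beta(r)\ge r-1$, so it is again nonpositive.
- If $1\le r\le4$, then $r\log r-r+1\ge(r-1)^2/8$, so it is at most $2\eta y_kv_k^2$.

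For a nonempty tweet, with $u=y(t_i)$,
$$\mathbb E\sum_ky_kv_k^2=\frac{ug'(u)^2}{g(u)}\le M.$$
Let $y^1$ be the initial point. It minimizes $\psi$, so $D(z,y^1)\le\psi(z)-\psi(y^1)$. Summing (8) and using concavity gives
$$\sum_ig(z(t_i))-\mathbb E[\text{catch}]\le\psi(z)-\psi(y^1)+2\eta Mn.\tag{9}$$

Let $A^*$ be optimal, padded to size $M$ if there is no budget. With $\alpha=N/n$, take
$$z=(1-\alpha)\frac{\mathbf 1_{A^*}}M+\alpha\frac{\sigma\mathbf 1_K}N\in Y.$$
If $A^*$ covers $t$, then $g(z(t))\ge(1-\alpha)g(1/M)\ge(1-\alpha)(1-1/e)$. The sum in (9) is therefore at least $(1-1/e)\mathrm{OPT}-N$.

We have $z_k\ge\sigma/n$ and $\sum_k\log y^1_k\le-N\log N$. Thus the barrier contributes at most $2N\log(n/(\sigma N))$ to $\psi(z)-\psi(y^1)$.

Next, $-\sum_ky_k^1\log y_k^1\le\log(2N)$ and $\sum_kz_k\log z_k\le0$. Without a budget, $z$ is a probability vector with entries at most $1/M$, so the last bound improves to $-\log M$. In both cases the entropy contributes at most $\Lambda/\eta$. Substituting into (9) proves the theorem. □

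**Complexity** Each slot needs $M$ draws. Each caught tweet needs one separable convex program with $N$ positive variables and at most two linear constraints. As usual, the analysis treats this program as solved exactly.

## 6. CONTINUOUS MONITORING PROBLEM

Against a fixed benchmark, a long-silent keyword has a large deficit to recover, so the monitor can check it less and less often. A schedule can adopt a keyword at the moment it becomes useful. The monitor must then keep searching, and the sampler does this without using a filter. Below, division by $p=0$ gives $\infty$.

THEOREM 6.1. *Let $M\le W\le n$ and $0\le p\le1$, and put*
$$\Gamma=\sqrt{nW}+\min\Big\{W/p,\ \sqrt{nNW/M},\ n\Big\}.$$
*The minimax regret against schedules with at most $W$ replacements is $\Omega(\Gamma)$ and $O(\Gamma\log n)$. The lower bound holds even if tweets have at most one keyword.*

PROOF. *Upper bound.* We run exponential weights over schedules, as in [1]. A schedule is determined by its first set and at most $W$ triples (slot, old keyword, new keyword). The number of schedules is therefore at most $e^L$, where now
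$$L=M\log N+W\log(1+nN^2)=O(W\log n).$$

With probability $\gamma\le1/2$, track a uniform $M$-set. Otherwise, follow a schedule drawn from the current weights $w$. For a nonempty $t_i$, let $a$ be the $w$-probability of covering it, and let $o$ be the probability of observing it through either API. Then
$$o\ge a/2,\qquad o\ge\delta:=\max\{p,\gamma M/N\}.$$
The monitor can compute $o$ whenever it observes $t_i$.

Give a schedule the estimated gain $1/o$ if $t_i$ is observed and the schedule covers it, and $0$ otherwise. This estimate is unbiased. Its expected square, averaged under $w$, is $a/o\le2$.

Use the learning rate $\eta=\min\{\delta,\sqrt{L/n}\}$, so that $\eta$ times any estimate is at most 1. The usual potential argument, based on $e^x\le1+x+x^2$ for $x\le1$, bounds the regret by
$$\gamma n+2\eta n+L/\eta\le\gamma n+3\sqrt{nL}+L/\delta.$$
If $p>0$, taking $\gamma=0$ gives $3\sqrt{nL}+L/p$. Taking $\gamma=\sqrt{NL/(Mn)}$ gives $O(\sqrt{nNL/M})$. If that value of $\gamma$ exceeds $1/2$, the trivial bound $n$ gives the same order. The best of these bounds and $n$ is $O(\Gamma\log n)$.

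*Lower bound.* Use $s=\lfloor(W+M)/(2M)\rfloor$ independent blocks of $m=\lfloor n/s\rfloor$ slots, leaving the remaining slots empty. Then
$$\frac W{3M}\le s\le\frac WM,\qquad m\ge M,\qquad (2s-1)M\le W.$$
A schedule can thus choose a new set at each block boundary and also make $M$ replacements within each block. By independence, lower bounds for the blocks add.

Lemma 4.4 with $d=1$ gives total regret at least $s\sqrt{mM}/4=\Omega(\sqrt{nW})$.

For the other term, apply Lemma 4.5 in each block. Take
$$\ell=\Big\lfloor\min\big\{m,\ M/p,\ \sqrt{GMm}\big\}\Big\rfloor\ge1,$$
with $J=\lfloor m/\ell\rfloor$ windows of length $\ell$ and $\pi_j=1/(16J)$. Then $\pi_j\ell\le\ell^2/(8m)\le GM/8$, so (6) holds. The monitor catches at most $m/4+3\ell/128$ tweets per block in expectation.

The benchmark starts with the steady keywords. When a keyword wakes, it replaces the steady keyword of its group. This covers $m/4+\ell/32$ tweets in expectation. The total regret is at least
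$$\frac{s\ell}{128}=\Omega\Big(\min\big\{n,\ W/p,\ \sqrt{nNW/M}\big\}\Big).\qquad\square$$

**Learning from Samples Alone** Call a monitor *sample-only* if its choices depend only on the sampled tweets and its own randomness. This includes any selector that optimizes keywords on a uniform sample of rate $p$, whatever its iteration length. The next bound is the coverage version of the label-efficient lower bound [6].

THEOREM 6.2. *Every sample-only monitor has worst-case regret $\Omega(\min\{n,\sqrt{nM/p}\})$ against a fixed set. For $M\le W\le n$, it has worst-case regret $\Omega(\min\{n,\sqrt{nW/p}\})$ against schedules.*

PROOF. Consider a block of $m$ slots, and let $\varepsilon=\min\{1/2,\sqrt{M/(6pm)}\}$. Form $M$ disjoint pairs of keywords, and independently choose a uniform *good* member of each pair. Tweets are independent singletons. Each good keyword has probability $(1+\varepsilon)/(2M)$, and its *bad* partner has probability $(1-\varepsilon)/(2M)$.

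Count an error for each good keyword omitted and each bad keyword tracked. Since $|A_i|\le M$, the expected loss in a slot, relative to the good set, is at least $\varepsilon/(2M)$ times the number of errors.

Reversing one pair changes the law of the block's samples by relative entropy
$$\frac{pm}M\,\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac{3pm\varepsilon^2}M\le\frac12.$$
By Pinsker's inequality, the total variation distance is at most $1/2$. In every slot, each of the $2M$ keywords is therefore an error with probability at least $1/4$. The block has expected regret at least $\varepsilon m/4$.

One block of length $n$ gives the first claim. The $s$ independent blocks of Theorem 6.1 give the second. □

At rate $p=\sqrt{W/n}$, a monitor that uses both sources has regret $O(\sqrt{nW}\log n)$. A sample-only monitor at the same rate has regret $\Omega(n^{3/4}W^{1/4})$.

## 7. CONCLUSION

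We have measured what a uniform sampler contributes to keyword monitoring in the worst case. Against fixed keywords, with unrestricted tweet length, the tracked tweets achieve the firehose regret up to a constant factor and an additive term of order $N\log(en/N)$. That term cannot be improved. Against changing keywords, a sampler can save a polynomial factor, and a small sampling rate suffices when tracked tweets are also used.

Three questions remain open here: whether the factor $\sqrt{\log(N/M)}$ is needed for very short tweets, what the regret is for $0<W<M$, and how to handle keyword costs that are unknown and change with the stream.
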